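# The Price of Not Knowing Who Is Earnest in Crowdsourcing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well binary tasks can be assigned, non-adaptively, to workers whose individual reliability is hidden within reputation classes. Tarable, Nordio, Leonardi and Ajmone Marsan proved that greedy assignment obtains half of the optimal mutual information when every worker is exactly as reliable as its class average. We remove this hypothesis. We assume that workers take at most $r$ tasks each, are never worse than a coin, and are ranked within a class in the same order by all tasks. The number of classes is unrestricted. We find that: i) the worst-case ratio of their algorithm for the true mutual information lies between $1/(2^{r-1}+1)$ and $1/2^{r-1}$; ii) for every $\varepsilon>0$ and every large enough fixed $r$, it is NP-hard to tell whether the least attainable average error is below $\varepsilon$ or above $1/2-\varepsilon$, even for hammer-spammer workers; iii) for large fixed $r$, unless P = NP, the best polynomial-time approximation ratio is $\Theta(2^{-r/2})$ for the advantage over guessing and $\Theta(r2^{-r})$ for the sum of per-task mutual informations. The first of these two ratios is attained from class averages alone.

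## I. Introduction

In a crowdsourcing system, a requester distributes tasks among unreliable workers and combines their answers. Past records usually give only a rough picture of each worker. A class with a modest average reputation may consist of mediocre workers, or of a few earnest ones hidden among spammers. In the second case an answer is evidence about its author as well as about its task, so the value of one assignment depends on all the others.

Tarable et al. [1], [2] formulated task assignment with reputation classes as an optimization over a matroid. When each worker has the average error probability of its class, mutual information is submodular and a greedy algorithm is a $1/2$-approximation. For heterogeneous classes they kept the class averages as a proxy, and supported this choice by simulation. We are not aware of an approximation guarantee, or an inapproximability result, for the true objective in that case.

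Other work on hidden reliabilities treats identical tasks and a single class [3], [4], or learns about workers adaptively from tasks with known solutions [5]. General observation selection has a tight $1-1/e$ threshold under conditional independence [6], and can be much harder for other observation structures or objectives [7], [8]. Those lower bounds use observations unavailable here, where an answer is a noisy copy of one independent bit.

Our goal is to determine how far the guarantee of [1] extends. With $r$ denoting the maximum worker load, and under the assumptions of Section II, we prove the following.

- The guarantee $1/2$ becomes $1/(2^{r-1}+1)$. No algorithm that uses only class averages can guarantee more than $1/2^{r-1}$.
- For large fixed $r$, it is NP-hard to distinguish almost perfect accuracy from almost blind guessing, even when the composition of every class is known.
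- For large fixed $r$, a greedy algorithm and a decision rule based on class averages achieve the best polynomial-time ratio for the advantage over guessing, up to an absolute constant, unless P = NP. For per-task information, knowing the class compositions improves the ratio by a factor $\Theta(r)$.

The hardness proof amplifies a small gap for vertex cover through an all-or-nothing transition in decoding. Such transitions, and their analysis by second moments of likelihood ratios, are known in statistical estimation [9], [10]. Phase transitions have also served as gadgets for the hardness of counting [11]. Here the transition must be controlled for every allocation the requester might choose.

Sections II and III give the model and the objectives. Section IV presents the allocation strategies, Section V bounds what any decision rule can gain, and Section VI contains the hardness results. Section VII concludes. Proofs are in the appendices.

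## II. System Assumptions

The task solutions $\boldsymbol\tau=(\tau_1,\dots,\tau_T)$ are independent and uniform on $\{\pm1\}$. An *allocation* $\mathcal G$ is a set of task-worker pairs $(t,w)$, fixed before any answer is seen. It is feasible if $|\mathcal G|\le C$ and each worker $w$ receives a batch $B_w$ of at most $r_w\le r$ tasks. Feasible allocations form a matroid [1].

Each worker independently draws a hidden *type* from a finite distribution specified by its class. The type determines error probabilities $p_{tw}\le1/2$, or equivalently *biases* $b_{tw}=1-2p_{tw}\in[0,1]$. The answer is $a_{tw}=\tau_ty_{tw}$. Given the types, the *grades* $y_{tw}\in\{\pm1\}$ have means $b_{tw}$ and are independent of each other and of $\boldsymbol\tau$. We write $\mathbf A$ for all answers, $\mathbf a_t$ for those on task $t$, and $\mathbf A_w$ for those of worker $w$.

We assume that the types of each class can be ordered so that $b_{tw}$ is nondecreasing in the type for every $t$. Different classes may have arbitrary specializations. This covers the bimodal model of [1] when the same workers of a class are the better ones on all tasks. In particular it covers the *hammer-spammer* case, with biases 1 and 0.

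The class averages enter through
$$\mu_{tw}=\mathbb E\,b_{tw},\qquad v_t(\mathcal G)=\sum_{w:(t,w)\in\mathcal G}\mu_{tw}^2 .$$

The input lists all workers and their type distributions, with rational entries. The number of classes is unrestricted. Running times refer to fixed $r$, while constants in approximation ratios do not depend on $r$.

## III. Problem Formulation

We seek a feasible allocation that maximizes one of the parameters below. An algorithm has *ratio* $\rho$ if it obtains at least $\rho$ times the optimum on every instance.

### A. Average task error probability

Let $P_{e,t}$ be the error probability of the best estimate of $\tau_t$ from all of $\mathbf A$, and let $P_e$ be its average over tasks. The *advantage* over guessing is
$$\Delta(\mathcal G)=\sum_t(1-2P_{e,t}).$$

### B. Mutual information

Information is measured in bits. Define
$$\bar I(\mathcal G)=\sum_tI(\tau_t;\mathbf a_t),\qquad J(\mathcal G)=\sum_tI(\tau_t;\mathbf A).$$
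The answers in $\mathbf a_t$ come from distinct workers, so $\bar I$ depends only on class averages. It is the proxy maximized in [1]. Let $\boldsymbol\tau_{-t}$ denote the solutions other than $\tau_t$. The chain rule and the independence of tasks give
$$\bar I\le J\le I(\boldsymbol\tau;\mathbf A)\le\sum_tI(\tau_t;\mathbf A\mid\boldsymbol\tau_{-t}).\tag{1}$$
All four quantities coincide when each class has one type.

For an observation $O$, put $\eta=\mathbb E[(\mathbb E[\tau_t\mid O])^2]$. For any real function $X$ of $O$,
$$\frac\eta2\le I(\tau_t;O)\le\eta,\qquad \eta\ge\frac{(\mathbb E[\tau_tX])^2}{\mathbb E[X^2]},\tag{2}$$
and the best advantage on $\tau_t$ given $O$ is at most $\sqrt\eta$. These facts follow from Cauchy-Schwarz and from $x^2/2\le1-H_b(\frac{1-x}2)\le x^2$, where $H_b$ is the binary entropy. We also use that information is submodular, hence subadditive, over conditionally independent observations [1], [6].

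## IV. Allocation Strategies

### A. Greedy task assignment

The greedy algorithm for a score $f$ starts from the empty allocation. It repeatedly adds a feasible pair that increases $f$ most, until no pair can be added. The algorithm of [1] uses $f=\bar I$.

**Proposition IV.1.** *The greedy algorithm for $\bar I$ has ratio at least $1/(2^{r-1}+1)$ for both $J$ and $I(\boldsymbol\tau;\mathbf A)$. No algorithm that sees only the class averages and the constraints has ratio above $1/2^{r-1}$ for either objective, even with randomization and unlimited time.*

For the advantage we use the score $f_0(\mathcal G)=\sum_t\min\{1,\sqrt{v_t(\mathcal G)}\}$.

**Proposition IV.2.** *The greedy algorithm for $f_0$ runs in polynomial time. Followed by the class-average MAP rule of Section V, it obtains advantage at least $\frac1{12}2^{-r/2}\max_{\mathcal G}\Delta(\mathcal G)$.*

Both proofs are in Appendix B.

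### B. Assignment with control tasks

A requester who knows the type distributions can spend part of the budget solving some tasks reliably, and use those tasks to grade other workers. The whole allocation is still fixed in advance.

**Proposition IV.3.** *There is an absolute constant $c>0$ such that, for every fixed $r$, a deterministic polynomial-time algorithm has ratio $c\,r2^{-r}$ for $J$.*

The algorithm and its analysis are in Appendix C.

## V. Decision Rules

The class-average maximum a-posteriori (MAP) rule of [1] returns the sign of $\sum_wa_{tw}\log\frac{1+\mu_{tw}}{1-\mu_{tw}}$. It is optimal among rules that see only $\mathbf a_t$. Joint rules, such as low-rank approximation or message passing, also learn about the workers. We bound their gain by revealing the other solutions, in the spirit of the oracle of [4].

Let $\beta_{tw}$ be the conditional mean of $b_{tw}$ given the grades of $w$ on $B_w\setminus\{t\}$.

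**Proposition V.1.** *For every feasible allocation and every task,*
$$I(\tau_t;\mathbf A\mid\boldsymbol\tau_{-t})\le\min\Big\{1,\sum_{w:t\in B_w}\mathbb E\beta_{tw}^2\Big\}\le2^{r-1}v_t.\tag{3}$$
*The left side is also at most the information about $\tau_t$ in $2^{r-1}$ conditionally independent copies of $\mathbf a_t$.*

The proof is in Appendix A.

## VI. Results

### A. An all-or-nothing scenario

We use the following known fact [12], [13]. There is a constant $\gamma\in(0,1)$ such that, given a 3-regular graph on $m$ vertices and an integer $k\le m$, it is NP-hard to distinguish whether its smallest vertex cover has size at most $k$ or at least $k+\gamma m$.

Fix an integer $\Lambda$ and build this instance.

- There is one task per vertex, and a *pool* of $n=\Lambda m$ further tasks. Thus $T=n+m$.
- For each edge $e$ and each $(r-1)$-subset $Q$ of the pool there is one worker, of load $r$, in a class of its own.
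- With probability $q$, this worker has bias 1 on the $r+1$ tasks of $Q\cup e$ and bias 0 elsewhere. Otherwise it has bias 0 everywhere.

There are $N=\binom n{r-1}$ workers per edge and $W=3mN/2$ in all. Set $C=rW$ and choose a rational $q$ such that
$$\tfrac12Wq^2(2^r-1)=\Gamma+o(m),\qquad\Gamma=(n+k+\gamma m/2)\ln2.\tag{4}$$
The construction takes polynomial time.

Call an allocation *full* if each worker receives exactly $r$ tasks of its set $Q\cup e$. Answers outside that set are independent coins. Every allocation can therefore be completed to a full one that is at least as informative.

In a full allocation $\mathcal G$, each edge has an endpoint assigned to at least half of that edge's workers. Selecting one such endpoint per edge gives a vertex cover $U(\mathcal G)$.

**Proposition VI.1.** *For every $\varepsilon\in(0,1/100]$ there are $\Lambda$ and $r_0$ such that the following hold for every fixed $r\ge r_0$ and all large $m$.*

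*(a) If the graph has a vertex cover of size at most $k$, some allocation has $P_e\le\varepsilon$.*

*(b) Every full allocation with $|U(\mathcal G)|\ge k+\gamma m$ satisfies*
$$J\le2.9\,r2^{-r}T,\qquad P_e\ge\tfrac12-\sqrt{r2^{-r}},\qquad I(\boldsymbol\tau;\mathbf A)\ge(1-\varepsilon)T.$$

*Consequently, it is NP-hard to distinguish $\min_{\mathcal G}P_e\le\varepsilon$ from $\min_{\mathcal G}P_e\ge\frac12-\sqrt{r2^{-r}}$.*

The proof is in Appendix D. Informally, the answers can carry slightly more than $n+k$ bits, and each vertex of $U(\mathcal G)$ uses up about one of them. A cover that is too large leaves too few bits for the pool, and decoding then fails almost completely.

Part (b) also shows that, with hidden reliabilities, nearly maximal joint information is compatible with nearly useless decisions. This is why we state the hardness for $J$.

### B. Approximation thresholds

**Proposition VI.2.** *Suppose P ≠ NP. For every large enough fixed $r$, no polynomial-time algorithm has ratio $3r2^{-r}$ for $J$, and none has ratio $2\cdot2^{-r/2}$ for $\Delta$. This holds for hammer-spammer classes of known composition.*

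The proof is in Appendix E. The table collects the bounds. The impossibility claims in its last two rows assume large fixed $r$ and P ≠ NP.

| Objective | Restriction on the algorithm | Achievable ratio | Unachievable ratio |
|---|---|---|---|
| $J$ or $I(\boldsymbol\tau;\mathbf A)$ | class averages only | $1/(2^{r-1}+1)$ | above $1/2^{r-1}$ |
| $\Delta$ | polynomial time | $\frac1{12}2^{-r/2}$ | $2\cdot2^{-r/2}$ |
| $J$ | polynomial time | $c\,r2^{-r}$ | $3r2^{-r}$ |

## VII. Concluding Remarks

The constant guarantee of [1] does not survive hidden differences within classes. For the advantage, however, the loss from using class averages is unavoidable up to a constant: unless P = NP, it is shared at large fixed $r$ by every efficient allocation algorithm, even with exact priors and unlimited decoding power.

These are worst-case statements, and they do not contradict the simulations of [1]. Our hard instances use many classes and rare hammers, and we have not optimized $r_0$. The thresholds for a bounded number of classes, and the exact constants for small $r$, remain open.

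## Appendix A. Proof of Proposition V.1

**Lemma A.1.** *Let a worker's type have any distribution on its ordered list, and let $\mu=\mathbb E\,b_{tw}$. Conditioning on a wrong answer to another task does not increase the mean of $b_{tw}$. If $\beta$ is its conditional mean given the grades on $j$ other tasks, then $\mathbb E\beta^2\le2^j\mu^2$. If $\mu<1$, then also*
$$\frac\beta{1-\beta}\le2^j\frac\mu{1-\mu}.$$

*Proof.* A wrong answer to task $s$ reweights the types by $(1-b_{sw})/2$. This weight is nonincreasing in the type, so its covariance with $b_{tw}$ is nonpositive. A correct answer reweights them by $(1+b_{sw})/2\in[1/2,1]$, which at most doubles $\mathbb E[b_{tw}]/\mathbb E[1-b_{tw}]$. Induction gives the displayed bound. Hence $\beta\le2^j\mu$, which is also true when $\mu=1$. Since $\mathbb E\beta=\mu$, the second-moment bound follows. ∎

Given $\boldsymbol\tau_{-t}$, the workers act as independent channels for $\tau_t$. Worker $w$ announces $\beta_{tw}$ and gives an answer with that bias. Subadditivity, (2) and Lemma A.1 prove (3).

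For the last claim, fix a worker and assume $0<\mu<1$, the other cases being immediate. Define $\beta_0=\mu$ and $\beta_{j+1}=2\beta_j/(1+\beta_j)$, so that each step doubles the odds. Let $\mathsf X_j$ be the channel that gives an answer of bias $\beta_j$ with probability $c_j=\mu/\beta_j$, and announces an erasure otherwise.

We use the following degradation. Consider a channel whose announced bias $\beta$ lies in $[0,\beta^*]$ and has mean $\mu$. It can be implemented by using bias $\beta^*$ with probability $\beta/\beta^*$, using bias 0 otherwise, and hiding the choice. It is therefore a degraded version of the channel with announced bias in $\{0,\beta^*\}$ and mean $\mu$. By Lemma A.1, the worker is a degraded version of $\mathsf X_{r-1}$.

Two independent answers of bias $\beta_j$ are equivalent to one answer whose announced bias has mean $\beta_j$ and equals either 0 or $2\beta_j/(1+\beta_j^2)\ge\beta_{j+1}$. So $\mathsf X_{j+1}$ is a degraded version of the channel that gives two such answers with probability $c_j$, and nothing otherwise.

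Let $i_1$ and $i_2\le2i_1$ be the information gained from one and from two such answers, given the outputs of all other channels. Then $\mathsf X_{j+1}$ gains at most $c_ji_2$, while two copies of $\mathsf X_j$ gain
$$c_j^2i_2+2c_j(1-c_j)i_1\ge c_ji_2.$$
Replacing $\mathsf X_{j+1}$ by two copies of $\mathsf X_j$ thus never reduces the total information. Repeating this leaves $2^{r-1}$ answers of bias $\mu_{tw}$ for each worker. ∎

## Appendix B. Proofs of Propositions IV.1 and IV.2

We need a multiset form of the classical greedy analysis [14]. Write $\mathcal G+e$ for the addition of a fresh copy of the pair $e$, even if $e\in\mathcal G$.

**Lemma B.1.** *Let $f$ be nondecreasing on multisets, with diminishing gains and $f(\emptyset)=0$. Let $\mathcal G$ be a greedy base of a matroid and $\mathcal G^*$ any independent set. Then*
$$\sum_{e\in\mathcal G^*}[f(\mathcal G+e)-f(\mathcal G)]\le f(\mathcal G).$$
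*In particular, $j$ copies of $\mathcal G^*$ have value at most $(j+1)f(\mathcal G)$.*

*Proof.* Extend $\mathcal G^*$ to a base. By the exchange theorem of [15], there is a bijection $\pi:\mathcal G^*\to\mathcal G$ that fixes common elements and makes every $\mathcal G-\pi(e)+e$ a base. Thus $e$ was a candidate when $\pi(e)$ was chosen. Its final gain is at most its gain at that step, which is at most the gain then realized by $\pi(e)$. The realized gains sum to $f(\mathcal G)$. The last claim follows by adding the $j$ copies to $\mathcal G$. ∎

The lemma applies to $\bar I$, with a repeated pair meaning a fresh independent answer. It also applies to sums of nondecreasing concave functions of the $v_t$ that vanish at zero.

*Guarantee in Proposition IV.1.* By (1) and Proposition V.1, the joint information of any feasible $\mathcal G^*$ is at most the value of $\bar I$ on $2^{r-1}$ copies of $\mathcal G^*$. By Lemma B.1 this is at most $(2^{r-1}+1)\bar I(\mathcal G)$. Both ratios now follow from (1).

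*Impossibility in Proposition IV.1.* Take $\ell$ control tasks, each with its own perfect worker of load 1. Take many target tasks, each with its own weak worker of load $r$. Let the budget be nonbinding, and hide a uniformly random set $H$ of $r-1$ controls.

On its target and on $H$, a weak worker has common bias 1 with probability $q$, and common bias 0 otherwise. On the other controls it always has bias $q$. All remaining biases are 0. The types are ordered, and the class averages do not depend on $H$.

Suppose a weak worker receives its target and $j$ tasks of $H$. It answers those $j$ tasks correctly with probability $P=q+(1-q)2^{-j}$. Its conditional bias is then $q/P$, and is 0 otherwise. As $q\to0$, the information about its target, given the controls, is
$$(1+o(1))\,2^jq^2/(2\ln2).$$
An allocation that knows $H$ solves all controls and attains $j=r-1$ on every target. An allocation independent of $H$ has $\mathbb E\,2^j\le1+2^rr^2/\ell$ for every weak worker. The controls contribute at most $\ell$ to the right side of (1).

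Take $\ell$ large, $q$ small, and the number of targets much larger than $\ell/q^2$. For some $H$, the expected ratio is then at most $2^{1-r}+o(1)$. ∎

*Proof of Proposition IV.2.* Comparing two gains of $f_0$ involves four square roots and can be done exactly in polynomial time. By (2), (3) and Lemma B.1,
$$\Delta(\mathcal G^*)\le2^{r/2}f_0(\mathcal G^*)\le2\cdot2^{r/2}f_0(\mathcal G).$$
Kontorovich [16, Theorem 1] proved that two product measures whose marginals have total variation distances $d_i$ are at distance at least $\frac16\min\{1,(\sum_id_i^2)^{1/2}\}$. The laws of $\mathbf a_t$ given $\tau_t=\pm1$ are product measures with $d_w=\mu_{tw}$. Their distance is the advantage of the class-average MAP rule on task $t$. That rule therefore obtains total advantage at least $f_0(\mathcal G)/6$. ∎

## Appendix C. Proof of Proposition IV.3

If $C<2r$, enumerate all allocations and maximize the sum over tasks of the quantity $\eta$ in (2), with $O=\mathbf A$. This gives ratio $1/2$. Assume from now on that $C\ge2r$, and let $\mathcal G^*$ be optimal.

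### The algorithm

*Control tasks.* Let $\mathcal G_1$ be greedy for $f_1=\sum_t\min\{21,v_t\}$, with the given loads and budget $\lfloor C/2\rfloor$. Put $S=\{t:v_t(\mathcal G_1)\ge20\}$. For $t\notin S$, a fresh pair $(t,w)$ gains exactly $\mu_{tw}^2$. Since $\mathcal G^*$ splits into three sets that fit the reduced budget, Lemma B.1 gives
$$\sum_{(t,w)\in\mathcal G^*,\ t\notin S}\mu_{tw}^2\le3f_1(\mathcal G_1).\tag{5}$$

*Graded workers.* For $t\notin S$ and $\mathcal K\subseteq S$, let $P_w(\mathcal K)$ be the probability that $w$ answers all of $\mathcal K$ correctly. Let $\beta_{tw}(\mathcal K)$ be the mean of $b_{tw}$ given this event. Define
$$u_{tw}=\max_{\mathcal K\subseteq S,\ |\mathcal K|<r_w}P_w(\mathcal K)\beta_{tw}(\mathcal K)^2,\qquad f_2(\mathcal G)=\sum_{t\notin S}\min\Big\{1,\sum_{w:(t,w)\in\mathcal G}u_{tw}\Big\}.$$
Let $\mathcal G_2$ be greedy for $f_2$ on pairs with $t\notin S$, allowing one pair per worker and $\lfloor C/(2r)\rfloor$ pairs in all. For a worker of $\mathcal G_2$, let $t_w$ be its task and $\mathcal K_w$ a maximizing set. The relevant pairs of $\mathcal G^*$ split into at most $4r^2$ independent sets of this matroid, so Lemma B.1 gives
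$$f_2(\mathcal G^*)\le5r^2f_2(\mathcal G_2).\tag{6}$$

*Merging.* Let $p$ be a power of two in $(\frac1{16r},\frac1{8r}]$. Mark the workers of $\mathcal G_2$ with probability $p$, pairwise independently, using a standard sample space of polynomial size. In the allocation $\mathcal G_3$, a marked worker receives $\mathcal K_w\cup\{t_w\}$, and every other worker keeps its batch from $\mathcal G_1$. This allocation is feasible.

Call a marked worker $w$ *active* if unmarked workers contribute at least 10 to $v_s$ for every $s\in\mathcal K_w$. In $\mathcal G_1$, the workers other than $w$ contribute at least 19. Given that $w$ is marked, Markov's inequality bounds the failure probability for each $s$ by $19p/9<3p$. Hence $w$ is active with probability at least $p(1-3pr)\ge1/(32r)$.

Let $\mathcal G_2'$ consist of the pairs of active workers. Since $\min\{1,V'\}\ge(V'/V)\min\{1,V\}$ for $0\le V'\le V$, some point of the sample space satisfies
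$$f_2(\mathcal G_2')\ge f_2(\mathcal G_2)/(32r).\tag{7}$$
Choose such a point. Output $\mathcal G_1$ if $f_1(\mathcal G_1)\ge0.98^rf_2(\mathcal G_2')$, and $\mathcal G_3$ otherwise.

### Value of the output

In $\mathcal G_1$, the statistic $X=\sum_w\mu_{tw}a_{tw}$ has $\mathbb E[\tau_tX]=v_t$ and $\mathbb EX^2\le v_t+v_t^2$. By (2), task $t$ has information at least $\min\{1,v_t\}/4$. Thus $J(\mathcal G_1)\ge f_1(\mathcal G_1)/84$.

In $\mathcal G_3$, let $\hat\tau_s$ be the sign of $\sum\mu_{sw}a_{sw}$ over unmarked workers. If $s$ is a control task of an active worker, Hoeffding's inequality shows that $\sum\mu_{sw}y_{sw}>0$ with probability at least $1-e^{-5}>0.99$.

Generate the grades by comparing independent uniform variables with the biases. These events are then increasing in the types and in the uniform variables. By Harris's inequality [17], all estimates on $\mathcal K_w$ are correct with probability at least $0.99^r$, for each active $w$.

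Fix $t\notin S$. Summing over active workers with $t_w=t$, put
$$V=\sum_wu_{tw},\qquad X=\sum_w\beta_{tw}(\mathcal K_w)\,\mathbf 1\{a_{sw}=\hat\tau_s\ \forall s\in\mathcal K_w\}\,a_{tw}.$$
Given $\boldsymbol\tau$ and the unmarked answers, the terms of $\tau_tX$ are independent. The term of $w$ has mean
$$\beta_{tw}(\mathcal K_w)\,\mathbb E\Big[b_{tw}\prod_{s\in\mathcal K_w}\frac{1+\tau_s\hat\tau_sb_{sw}}2\Big]\in[0,u_{tw}].$$
This mean equals $u_{tw}$ when the estimates are correct, and the second moment of the term is at most $u_{tw}$. Therefore $\mathbb E[\tau_tX]\ge0.99^rV$ and $\mathbb EX^2\le V+V^2$. By (2), $J(\mathcal G_3)\ge0.98^rf_2(\mathcal G_2')/4$. The output thus satisfies
$$J_{\rm out}\ge\tfrac1{84}\max\{f_1(\mathcal G_1),\ 0.98^rf_2(\mathcal G_2')\}.\tag{8}$$

### Value of the optimum

Suppose a worker has $i$ tasks in $S$ and $j$ tasks outside $S$ in $\mathcal G^*$. Call it *wide* if $j\ge r/2$, and *narrow* otherwise. By subadditivity and the chain rule,
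$$J(\mathcal G^*)\le|S|+\sum_{w\text{ wide}}I(\boldsymbol\tau;\mathbf A_w\mid\boldsymbol\tau_S)+\sum_{t\notin S}I(\tau_t;\mathbf A_{\rm narrow}\mid\boldsymbol\tau_{-t}).$$

The term of a wide worker equals $j$ minus the entropy of its grades outside $S$, given its grades in $S$. Order its outside tasks as $t_1,\dots,t_j$. The chain rule and Lemma A.1 bound the term by $\sum_{l=1}^j2^{i+l-1}\mu_{t_lw}^2$. Averaging over all orders gives at most $(2^{r+1}/r)\sum_l\mu_{t_lw}^2$. By (5), wide workers contribute at most $6(2^r/r)f_1(\mathcal G_1)$.

For a narrow worker, consider the event that its correct answers in $S$ are exactly those in $\mathcal K$. This event has probability at most $2^{-(i-|\mathcal K|)}P_w(\mathcal K)$. By Lemma A.1, the mean of $b_{tw}$ given the event is at most $\beta_{tw}(\mathcal K)$. Applying the lemma again to the remaining $j-1$ grades,
$$\mathbb E\beta_{tw}^2\le2^{j-1}\sum_{\mathcal K\subseteq B_w\cap S}2^{-(i-|\mathcal K|)}u_{tw}=2^{j-1}(3/2)^iu_{tw}\le3^{r/2}u_{tw}.$$
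By (3), narrow workers contribute at most $3^{r/2}f_2(\mathcal G^*)$.

Finally $|S|\le f_1(\mathcal G_1)$. Combining these bounds with (6)–(8),
$$J(\mathcal G^*)\le84\Big[7\cdot\frac{2^r}r+160r^3\Big(\frac{\sqrt3}{0.98}\Big)^r\Big]J_{\rm out}.$$
Since $\sqrt3/0.98<2$, the bracket is $O(2^r/r)$. ∎

## Appendix D. Proof of Proposition VI.1

### Parameters and likelihoods

Let $h=(\ln2)H_b$. Choose $\Lambda\ge8/\varepsilon$ with $h(20/\Lambda)\le\gamma/10$, and then $\delta\in(0,1/2)$ with $\Lambda h(\delta)\le\gamma/10$. Choose $r_0$ so that all $r\ge r_0$ satisfy
$$2\Lambda(1-\delta)^{r-1}\le\frac\gamma{10},\qquad2r(1-\delta)^{r-2}\le\frac1{4r^4},\qquad r\ge300\sqrt\Lambda,\qquad100\Lambda2^{-r}\le\gamma.$$
Limits are taken as $m\to\infty$, so $q\to0$. All estimates are uniform over full allocations. Put $\lambda=Wq^2$. By (4), for large $m$,
$$1.38\,n\le2^r\lambda\le1.4\,n.$$

Let $\mathbb E_0$ denote expectation over uniformly random answers. Relative to that law, the answers given $\boldsymbol\tau=x$ have density
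$$L_x=\prod_w(1+q\xi_{w,x}),\qquad\xi_{w,x}=2^r\mathbf 1\{\mathbf A_w=x_{B_w}\}-1.$$
We have $\mathbb E_0\xi_{w,x}=0$. Writing $xz$ for the coordinatewise product,
$$\kappa(z):=\mathbb E_0[L_xL_{xz}]=\prod_w\Big(1+q^2\big(2^r\mathbf 1\{z\equiv1\text{ on }B_w\}-1\big)\Big).\tag{9}$$
Under the true law, $\ln L_{\boldsymbol\tau}$ is a sum of $W$ independent terms, each of mean $(1+o(1))q^2(2^r-1)/2$ and variance $O(q^2)$. Hence
$$\ln L_{\boldsymbol\tau}=\Gamma+o(m)\quad\text{in mean and in probability}.\tag{10}$$

Let $s=s(z)$ be the fraction of pool tasks with $z_t=1$, and put $R=2s-1$. The fraction of sets $Q$ on which $z\equiv1$ is at most $s^{r-1}$, and differs from it by $o(1)$.

### Part (a)

Let $U$ be a cover of size at most $k$. Give each worker its set $Q$ and an endpoint in $U$. Estimate the pool and $U$ by maximum likelihood, and write each candidate as $\boldsymbol\tau z$. We show that, with probability $1-o(1)$, the estimate satisfies
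$$s^{r-1}\ge1-\varepsilon.\tag{11}$$

If $s\le1-\delta$, then $\mathbb EL_{\boldsymbol\tau z}=\kappa(z)\le\exp(2^r\lambda s^{r-1})\le e^{\gamma m/10}$. By Markov's inequality, the probability that any such candidate has log-likelihood at least $\Gamma-\gamma m/10$ is at most
$$2^{n+k}e^{-\Gamma+\gamma m/5}=e^{-(\frac{\ln2}2-\frac15)\gamma m}=o(1).$$
By (10), with probability $1-o(1)$ none of them is selected.

There are at most $e^{nh(\delta)}2^m\le e^{\varepsilon n/8}$ candidates with $s>1-\delta$. If one violates (11), it differs from $\boldsymbol\tau$ on the batches of at least $\varepsilon W$ workers. For each such worker, Taylor expansion gives
$$\mathbb E_0\sqrt{(1+q\xi_{w,\boldsymbol\tau})(1+q\xi_{w,\boldsymbol\tau z})}=1-(1+o(1))2^rq^2/4.$$
The Bhattacharyya bound then gives $\mathbb P\{L_{\boldsymbol\tau z}\ge L_{\boldsymbol\tau}\}\le e^{-\varepsilon n/3}$. A union bound proves (11).

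Under (11), $1-s\le2\varepsilon/(r-1)$. Counting every vertex task as an error, we get $P_e\le2\varepsilon/(r-1)+1/\Lambda+o(1)\le\varepsilon$.

### Part (b)

Write $U=U(\mathcal G)$. Let $\boldsymbol\sigma$ be a fresh sample from the posterior of $\boldsymbol\tau$ given $\mathbf A$, and put $z=\boldsymbol\tau\boldsymbol\sigma$. Since $\boldsymbol\tau$ and $\boldsymbol\sigma$ are conditionally independent and identically distributed, every set $B$ of tasks satisfies the Nishimori identity
$$\mathbb E\prod_{t\in B}z_t=\mathbb E\Big[\Big(\mathbb E\Big[\prod_{t\in B}\tau_t\,\Big|\,\mathbf A\Big]\Big)^2\Big]\ge0.\tag{12}$$
Let $\bar L=2^{-T}\sum_xL_x$ be the density of $\mathbf A$. The posterior probability of $x$ is $2^{-T}L_x/\bar L$, so (9) gives
$$\mathbb E[\bar L\,\mathbf 1\{z=\zeta\}]=2^{-T}\kappa(\zeta).\tag{13}$$

**Step 1: $\mathbb P\{s>1-\delta\}=o(1)$.** For each $u\in U$ fix an edge that selected it. These edges are distinct. Among the workers of that edge who receive $u$, add up the answers on $u$ of those who answer all their pool tasks correctly. Call the sum $X_u$.

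Then $\tau_uX_u$ has at least $N/2$ independent terms. Each has mean $q$ and second moment at most $q+2^{2-r}\le2^{3-r}$, because a batch contains at least $r-2$ pool tasks. By Chebyshev's inequality,
$$\mathbb P\{\tau_uX_u\le0\}\le\frac{16}{2^rNq^2}=\frac{24m}{2^r\lambda}\le\frac{18}\Lambda.$$
These events involve the grades of disjoint sets of workers, so they are independent. With probability $1-o(1)$, at most $20m/\Lambda$ of them occur.

From $(\mathbf A,\boldsymbol\sigma)$, form the list of all $x\in\{\pm1\}^T$ such that:

- on the pool, $x$ differs from $\boldsymbol\sigma$ in at most $\delta n$ places;
- $x_uX_u\le0$ for at most $20m/\Lambda$ vertices $u\in U$, where $X_u$ is computed by treating the pool values of $x$ as correct.

The list has size at most $e^{nh(\delta)+mh(20/\Lambda)}2^{m-|U|}\le e^{\gamma m/5}2^{m-|U|}$. Up to an event of probability $o(1)$, it contains $\boldsymbol\tau$ whenever $s>1-\delta$. On the other hand, changing measure to uniform answers gives
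$$\mathbb P\{\boldsymbol\tau\in\text{list},\ \ln L_{\boldsymbol\tau}\le\Gamma+\gamma m/10\}\le2^{-n-|U|}e^{\Gamma+3\gamma m/10}\le e^{-(\frac{\ln2}2-\frac3{10})\gamma m}=o(1).$$
Together with (10), this proves the step.

**Step 2: $\mathbb P\{|R|>r^{-2}\}=o(1)$.** If $\zeta\equiv1$ on a batch, it equals 1 on at least $r-2$ elements of the corresponding set $Q$. So if $s(\zeta)\le1-\delta$,
$$\kappa(\zeta)\le\exp\big(2^r\lambda\,r(1-\delta)^{r-2}\big)\le e^{n/(4r^4)}.$$
By Hoeffding's inequality, the fraction of vectors $\zeta$ with $|R|>r^{-2}$ is at most $2e^{-n/(2r^4)}$. Also $\mathbb P\{\bar L<1/m\}=\mathbb E_0[\bar L\,\mathbf 1\{\bar L<1/m\}]\le1/m$. By (13),
$$\mathbb P\{|R|>r^{-2},\ s\le1-\delta\}\le1/m+2m\,e^{-n/(4r^4)}=o(1).$$
Step 1 covers the remaining values of $s$.

**Step 3: the sharp bound.** Let $\nu$ be the law of $z$, and let $D=\mathbb E\ln(2^T\nu(z))$ be its divergence from the uniform law. By (13), $\mathbb E[\bar L\mid z]=\kappa(z)/(2^T\nu(z))$. Jensen's inequality and (9) give
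$$D+\mathbb E\ln\bar L\le\mathbb E\ln\kappa(z)\le q^2\sum_w\mathbb E\Big[\prod_{t\in B_w}(1+z_t)-1\Big].$$
By (12), replacing $B_w$ with $Q\cup e$ can only increase the right side. This removes the dependence on the batches.

Let $Y\in[-1,3]$ be the average of $(1+z_u)(1+z_v)-1$ over the edges $uv$. The right side is then at most $\lambda\,\mathbb E[(1+R)^{r-1}(1+Y)-1]$. For $|R|\le r^{-2}$ we have $(1+R)^{r-1}\le1+r|R|$. By Step 2,
$$D+\mathbb E\ln\bar L\le\lambda\big(r\,\mathbb E|R|+2\,\mathbb E|Y|+o(1)\big).\tag{14}$$

We use the transportation form of the bounded-differences inequality [17]. If flipping coordinate $t$ changes a function $F$ by at most $c_t$, then
$$\mathbb E_\nu F\le\mathbb E_{\rm unif}F+\Big(\tfrac D2\sum_tc_t^2\Big)^{1/2}.$$
For $|R|$, take $c_t=2/n$ on the pool. For $|Y|$, take $c_t=8/m$ on the vertices, since the graph is 3-regular. Both functions have mean $o(1)$ under the uniform law. With $d=\sqrt{2D/n}$, we obtain
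$$\mathbb E|R|\le d+o(1),\qquad\mathbb E|Y|\le4\sqrt\Lambda\,d+o(1),\qquad\mathbb E\sum_tz_t\le\sqrt{2DT}\le dT.$$

The term $\mathbb E\ln\bar L$ is a divergence, so it is nonnegative. Thus (14) yields
$$d^2\le2.8\cdot2^{-r}(r+8\sqrt\Lambda)\,d+o(1),$$
and $d\le2.9\,r2^{-r}$ for large $m$. By (12), $\mathbb Ez_t$ is the quantity $\eta$ of (2) for task $t$ and $O=\mathbf A$. Hence $J\le dT$ and $1-2P_e\le\sqrt d$, which proves the first two bounds.

Finally, (14) and Step 2 give $\mathbb E\ln\bar L\le7\lambda\le\gamma m/10$. By (10),
$$(\ln2)\,I(\boldsymbol\tau;\mathbf A)=\mathbb E\ln L_{\boldsymbol\tau}-\mathbb E\ln\bar L\ge n\ln2,$$
and $n\ge(1-\varepsilon)T$.

If every cover has size at least $k+\gamma m$, part (b) applies to the completion of every allocation. This proves the NP-hardness. ∎

## Appendix E. Proof of Proposition VI.2

Take $\varepsilon=10^{-3}$ and suppose the graph has a cover of size at most $k$. We show that an algorithm with either ratio returns an allocation whose completion has $|U(\mathcal G)|<k+\gamma m$. This condition can be checked in polynomial time, and it cannot hold in the other case of the vertex cover problem.

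### Per-task information

By Proposition VI.1(a), Fano's inequality and concavity, the optimum of $J$ is at least $(1-H_b(10^{-3}))T>0.98T$. An algorithm with ratio $3r2^{-r}$ obtains $J>2.9\,r2^{-r}T$. The claim follows from Proposition VI.1(b).

### Advantage

Call the instance of Section VI the *core*, and add $m^4$ *extra* tasks. For each extra task $t$ and each $(r-1)$-subset $Q$ of the pool, add a worker of load $r$. With probability $q'$ it has bias 1 on $Q\cup\{t\}$, and all its biases are 0 otherwise and elsewhere. Choose a rational $q'$ with
$$\theta:=q'\sqrt N=(1+o(1))m^{-5/2},$$
and keep the budget nonbinding. Then $m^4\theta/m\to\infty$ and $m^4\theta^2\to0$. A completed allocation is full on the core and gives each extra worker its set $Q\cup\{t\}$.

*The optimum is large.* Use the core allocation and the estimate of Appendix D, part (a). For an extra task $t$, let $X$ be the sum of the answers on $t$ from those of its workers who agree with the estimate on all of their set $Q$.

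Condition on all solutions and on the core answers. Then $\tau_tX$ is a sum of $N$ independent terms bounded by 1. Its mean is $q'N(s^{r-1}+o(1))$ and its variance is $(1+o(1))2^{1-r}N$. The Berry-Esseen theorem has error $O(N^{-1/2})=o(\theta)$ here, since $r\ge7$. The sign of $X$ therefore has advantage
$$\sqrt{2/\pi}\;2^{(r-1)/2}\,\theta\,(s^{r-1}+o(1)).$$
By (11), for large $m$,
$$\max_{\mathcal G}\Delta(\mathcal G)\ge0.56\cdot2^{r/2}m^4\theta.\tag{15}$$

*A large cover gives small advantage.* Suppose $|U(\mathcal G)|\ge k+\gamma m$, and fix an extra task $t$. Let $\mathbf A'$ consist of all answers except those of the $N$ workers of $t$. Then $\tau_t$ is independent of $\mathbf A'$ and the pool solutions jointly.

Let $L^\pm_x$ be the density, relative to uniform answers, of the answers of these $N$ workers when the pool equals $x$ and $\tau_t=\pm1$. Let $\langle\cdot\rangle$ denote the posterior average over $x$ given $\mathbf A'$. Then
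$$1-2P_{e,t}=\tfrac12\,\mathbb E\,\mathbb E_0\big|\langle L^+_x-L^-_x\rangle\big|.$$
Let $z'$ be the product of two independent samples from this posterior, and put $R'=R(z')$. Cauchy-Schwarz and the computation in (9) give
$$\begin{aligned}(1-2P_{e,t})^2&\le\tfrac12\,\mathbb E\Big[\prod_Q\big(1-q'^2+2^rq'^2\mathbf 1\{z'\equiv1\text{ on }Q\}\big)-(1-q'^2)^N\Big]\\&\le(1+o(1))\,\theta^2\,\mathbb E(1+R')^{r-1}.\end{aligned}$$

Given the solutions, the answers of an extra worker have $\chi^2$-divergence less than $2^rq'^2$ from the uniform law. By subadditivity, all extra workers together carry at most $2^rm^4\theta^2=o(1)$ nats about the solutions, also conditionally on the core answers. By Pinsker's inequality, the posterior of the pool given $\mathbf A'$ is within expected total variation $o(1)$ of its posterior given the core answers.

Step 2 of Appendix D therefore applies to $R'$, and gives $\mathbb E(1+R')^{r-1}\le e^{1/r}+o(1)$. The core tasks contribute only $O(m)$ to $\Delta$. Thus $\Delta(\mathcal G)\le1.1\,m^4\theta$ for large $m$.

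By (15), an algorithm with ratio $2\cdot2^{-r/2}$ obtains at least $1.12\,m^4\theta$. Its completed allocation must therefore have $|U(\mathcal G)|<k+\gamma m$. ∎
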